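# Tight Information-Theoretic Generalization Bounds for Personalized Federated Invariant Learning with Arbitrary Classes of Feature Extractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning in personalized federated learning (PFL) scores a feature extractor by the mutual information between its output and the label. Tang et al. (2024) bound the gap between the empirical training score and the test score by an in-distribution (IND) term, linear in the size of the input space, plus an out-of-distribution (OOD) term. We replace both by optimal terms. For any class of discrete-valued extractors on any input space, the IND error is governed by the number $r$ of codes and the VC dimension $d$ of the relation "two inputs receive the same code". With $k$ labels, $m$ samples and $L=\log\min\{r,k\}$, it is
$$O\big(L\sqrt{d\log r/m}+\log(1+rk/m)\big).$$
Capped at $L$, this rate is optimal for all parameter values. It is also within a factor $O(L\sqrt{\log r})$ of the truth for every individual class with $d\ge1$. Uniform convergence therefore holds exactly when $r$ and $d$ are finite. We further show that the published OOD term is false as stated, and compute its exact replacement.

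## 1. Introduction

A feature that predicts the label on a client's training data may be much less useful after deployment. Consider a hospital that compresses each scan into a short code. The code can look informative because it was selected on a small sample, or because it records an artifact that is absent at the next hospital. A guarantee for PFL must account for both effects.

Tang et al. (2024) analyse their method FedPIN through such a guarantee. Their Theorem 4.7 states that, for a large enough sample size $m$ and with probability at least $1-\delta$, an extractor $\Phi$ satisfies
$$
\big|\hat I_{\mathcal S}(Y;\Phi)-I_{\mathcal T}(Y;\Phi)\big|\le
\frac{\sqrt{C\log(|\mathcal Y|/\delta)}\big(|\mathcal X|\log m+|\mathcal Y|\hat H(\Phi)\big)+\frac2e|\mathcal X|}{\sqrt m}
+\mathcal J(\Phi)+\sqrt{C|\mathcal Y|\mathcal J(\Phi)}.\tag{1}
$$
Here $\mathcal J(\Phi)$ is the Jeffreys divergence between the training and test laws of $Y$ given $\Phi(X)$.

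Bound (1) needs more than $|\mathcal X|^2$ samples however simple the extractors are, and it says nothing for continuous inputs. This leads to a question: **for which classes of extractors does empirical mutual information generalize, and how fast?**

Mutual information does not depend on the names of the codes, so we describe an extractor by the pairs of inputs that it merges. Our contributions are as follows.

- We prove a bound for arbitrary classes and input spaces, with no $|\mathcal X|$ and no $\log m$ (Theorem 4.3). Its order is optimal in all parameters (Theorem 4.6).
- We prove a nearly matching lower bound for every class (Theorem 4.4). This gives a necessary and sufficient condition for uniform convergence (Corollary 4.5).
- In the setting of (1), where all extractors on a finite set are allowed, we determine the IND error up to constants whenever $|\mathcal X|\ge2^{|\mathcal Y|/2+1}$. For $m\ge|\mathcal X||\mathcal Y|$ it is $\Theta(\sqrt{|\mathcal X||\mathcal Y|/m})$ (Theorem 4.7).
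- We give a counterexample to (1) and find the exact worst-case OOD term (Proposition 4.1 and Theorem 4.2).

## 2. Related Work

**Generalization of Information Measures** The IND term of (1) adapts the finite-alphabet analysis of Shamir et al. (2010). For one fixed extractor, the plug-in bias of order $rk/m$ is classical (Paninski, 2003). Vera et al. (2018) and Kawaguchi et al. (2023) use information measures to bound a different quantity, the gap between training and test losses.

**Classes of Partitions** Lugosi & Nobel (1996) control data-dependent histograms through the number of cells and a growth function. Silva & Narayanan (2010) use this approach to give sufficient conditions for consistent estimation of mutual information. The VC dimension of the same-cell relation appears in learning from similarity labels (Herbster et al., 2015; Kushagra et al., 2019). We are not aware of earlier optimal rates for mutual information over general classes, or of a converse valid for every class.

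**Distribution Shift** Federici et al. (2021) separate the sources of shift in information-theoretic terms. Conditional entropy has continuity bounds in the total variation (Alhejji & Smith, 2020) and the fidelity (Tan & Tan, 2026) of the joint laws. The latter already gives a square-root bound in the joint divergence with coefficient $O(\log k)$. Reeb & Wolf (2015) find the exact relation between entropy difference and relative entropy. We adapt their reduction to two-level distributions to treat the posterior divergence in (1).

## 3. Problem Formulation

**Notations.** We fix one client and omit its index. To cover all clients at once, divide $\delta$ by their number. The input space $\mathcal X$ is any measurable space, and $k=|\mathcal Y|\ge2$ is finite. The client draws $m$ independent samples from $P=P_{\mathcal S}$, with empirical law $\hat P$. As in Tang et al. (2024), the test law $P_{\mathcal T}$ has the same label marginal as $P_{\mathcal S}$. Logarithms are natural, $h$ is the binary entropy, and $t=\log(e/\delta)$. Outside (1), $c$ and $C$ denote positive universal constants that may change from line to line.

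### 3.1. Classes of Extractors

An extractor is a measurable map from $\mathcal X$ to a countable set of *codes*. Its *cells* are the preimages of the codes. To avoid measurability questions, classes $\mathcal F$ of extractors are countable.

**Definition 3.1 (Code Number and Collision Dimension).** The *code number* of $\mathcal F$ is $r=\sup_{\Phi\in\mathcal F}|\Phi(\mathcal X)|$. Its *collision dimension* $d$ is the VC dimension of the family
$$R_\Phi=\{(x,x'):\Phi(x)=\Phi(x')\},\qquad\Phi\in\mathcal F.$$

We assume $r\ge2$ and put $L=\log\min\{r,k\}$. The IND error and its worst-case mean are
$$\Gamma=\sup_{\Phi\in\mathcal F}\big|\hat I_{\mathcal S}(Y;\Phi)-I_{\mathcal S}(Y;\Phi)\big|,\qquad G_m(\mathcal F)=\sup_P\mathbb E\,\Gamma.$$
Always $\Gamma\le L$.

### 3.2. Shift Setup

Let $p^z_{\mathcal S}$ and $p^z_{\mathcal T}$ be the laws of $Y$ given $\Phi(X)=z$. We use the usual conditional divergences,
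$$\mathcal J(\Phi)=\sum_z\Big[P_{\mathcal T}(z)\,\mathrm{KL}(p^z_{\mathcal T}\|p^z_{\mathcal S})+P_{\mathcal S}(z)\,\mathrm{KL}(p^z_{\mathcal S}\|p^z_{\mathcal T})\Big],$$
summed over codes with positive mass under both laws. We also need the shift of the code marginal,
$$\tau(\Phi)=\tfrac12\sum_z|P_{\mathcal S}(z)-P_{\mathcal T}(z)|.$$

## 4. Methodology

We split the generalization error at $I_{\mathcal S}(Y;\Phi)$ and treat the two parts in turn. The theorems are proved in Appendices A–C.

### 4.1. OOD Term: The Exact Cost of Shift

**Proposition 4.1.** *Bound (1) fails for every constant $C$, even when the environment changes only the law of the spurious feature given the label.*

*Proof.* Let $Y$ be a fair bit. Let $\Phi(X)=X$ be a spurious feature that is erased with probability $\varepsilon$, and otherwise equals $Y$ flipped with probability $1/4$. Take $\varepsilon=1/4$ in training and $\varepsilon=3/4$ in testing. All three posteriors are unchanged, so $\mathcal J=0$ under any weighting of the codes. As $m\to\infty$, the right side of (1) tends to zero. The left side tends to $\frac12(\log2-h(1/4))>0.06$. □

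The proof of (1) uses a single code marginal for both laws, which amounts to assuming $\tau=0$. For the correct term, define for $a,b\in(0,1)$ and $\lambda\ge0$
$$g(a)=h(a)+a\log(k-1),\qquad J_2(a,b)=(a-b)\log\frac{a(1-b)}{b(1-a)},$$
$$M_k(\lambda)=\sup_{a,b}\,[g(a)-g(b)-\lambda J_2(a,b)],\qquad v_k=\max_a\,a(1-a)g'(a)^2.$$
Reeb & Wolf (2015) show that $\frac14\log^2(k-1)<v_k<\frac14\log^2(k-1)+1$.

**Theorem 4.2.** *Let $s\ge0$ and $\tau\in[0,1]$. Over all extractors and pairs of laws with $\mathcal J(\Phi)\le s$ and $\tau(\Phi)=\tau$, the supremum of $|I_{\mathcal S}(Y;\Phi)-I_{\mathcal T}(Y;\Phi)|$ equals*
$$\omega_k(s,\tau)\triangleq\tau\log k+\inf_{\lambda\ge0}\{\lambda s+(1-\tau)M_k(\lambda)\}.$$
*Moreover, $\omega_k(s,\tau)\le\tau\log k+\sqrt{v_k(1-\tau)s}$, and neither $\log k$ nor $v_k$ can be decreased.*

We set $\omega_k(\infty,\tau)=\log k$. When $\tau=0$, the coefficient of $\sqrt{\mathcal J}$ drops from $\sqrt{Ck}$ in (1) to about $\frac12\log k$.

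### 4.2. Generalization Error Bound

**Theorem 4.3 (Main Theorem).** *Let $\mathcal F$ have finite code number $r$ and finite collision dimension $d$. For every training law, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\Phi\in\mathcal F$ and all test laws satisfy*
$$
\big|\hat I_{\mathcal S}(Y;\Phi)-I_{\mathcal T}(Y;\Phi)\big|\le
\underbrace{C\left(L\sqrt{\frac{d\log r+\log(e/\delta)}m}+\log\Big(1+\frac{rk}m\Big)\right)}_{\text{IND term}}
+\underbrace{\omega_k\big(\mathcal J(\Phi),\tau(\Phi)\big)}_{\text{OOD term}}.
$$

*Remark.* The bound is uniform, so it covers extractors trained on the same sample by any federated algorithm. For example, let $\Phi$ return the signs of $b$ outputs of a ReLU network with $W$ weights and $\ell$ layers. Two copies of the network and $O(b)$ threshold gates compute $R_\Phi$. The VC bound of Bartlett et al. (2019) for piecewise linear networks then gives $d=O(W\ell\log W)$. At fixed confidence, the IND term is $O(\log k\sqrt{bW\ell\log W/m}+2^bk/m)$.

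### 4.3. Lower Bounds

Both parameters are needed for every class.

**Theorem 4.4.** *Every class, with $r$ and $d$ possibly infinite, satisfies for all $m\ge1$*
$$G_m(\mathcal F)\ge c\Big(\min\{1,\sqrt{d/m}\}+\min\{L,\log(1+rk/m)\}\Big).$$

Take $P_{\mathcal T}=P_{\mathcal S}$ in Theorem 4.3, integrate the tail and use $\Gamma\le L$. Comparing with Theorem 4.4 gives the following.

**Corollary 4.5.** *$G_m(\mathcal F)\to0$ if and only if $r$ and $d$ are finite. If they are finite and $d\ge1$, then for every $m$, $G_m(\mathcal F)$ is within a factor $CL\sqrt{\log r}$ of the lower bound in Theorem 4.4.*

No bound in terms of $(d,r,k,m)$ can remove this factor, because both ends occur.

**Theorem 4.6.** *Let $d,m\ge1$ and $r,k\ge2$.*

1. *Over classes with code number at most $r$ and collision dimension at most $d$, up to universal constants,*
$$\sup_{\mathcal F}G_m(\mathcal F)\asymp\min\Big\{L,\ L\sqrt{\frac{d\log r}m}+\log\Big(1+\frac{rk}m\Big)\Big\}.$$
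2. *If $r\ge256$ and $\delta\le c$, then for some such class and some law, $\Gamma\ge cL\min\{1,\sqrt{\log(1/\delta)/m}\}$ with probability at least $\delta$.*
3. *If $m\ge d\ge L^2$, some class with parameters exactly $(r,d)$ attains the lower bound of Theorem 4.4 up to a constant.*

### 4.4. Finite Input Spaces

**Theorem 4.7.** *Let $\mathcal F$ contain all extractors on $n\ge2$ inputs. With probability at least $1-\delta$,*
$$\Gamma\le C\Big(\log\big(1+\sqrt{nk/m}\big)+\log k\sqrt{t/m}\Big).$$
*If $n\ge2^{k/2+1}$, then for all $m$,*
$$G_m(\mathcal F)\asymp\min\big\{\log k,\ \log(1+\sqrt{nk/m})\big\}.$$

*Remark.* On $n$ inputs $d\le n-1$, since by transitivity shattered pairs contain no cycle. Theorem 4.3 gives $\limsup_m\sqrt m\,G_m\le C\log k\sqrt{n\log n}$. Hence the rate $\sqrt{nk/m}$ can persist as $m\to\infty$ only if $\log n\ge ck/\log^2k$.

*Remark.* Our results imply the IND term of (1) in every regime, without its factor $\log m$. If $k\le\sqrt m$, Theorem 4.3 gives $\Gamma\le Cn\sqrt{t/m}$. If $k>\sqrt m$, then
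$$|\hat I-I|\le\hat H(\Phi)+|\hat H(\Phi)-H(\Phi)|\le k\hat H(\Phi)/\sqrt m+Cn\sqrt{t/m},$$
by Theorem 4.7 with the label $Y=X$.

## 5. Conclusion

The code number and the collision dimension decide whether empirical mutual information converges uniformly over a class. They determine the worst-case rate up to constants, and the rate of each class with $d\ge1$ up to $O(L\sqrt{\log r})$. Under shift, invariant posteriors alone do not preserve information, and the code marginal must be controlled as well. These results concern deterministic extractors with discrete outputs. They make no claim about which extractor FedPIN returns.

## A. OOD Term

**Lemma A.1.** *For laws $p,p'$ on $k$ labels, let $J(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$. For all $\lambda\ge0$,*
$$H(p)-H(p')\le\lambda J(p,p')+M_k(\lambda).$$

*Proof.* Since $M_k(0)=\log k$, assume $\lambda>0$. The function $H(p)-H(p')-\lambda J(p,p')$ is upper semicontinuous on a compact set, so it has a maximizer. There $J$ is finite, so $p$ and $p'$ have the same support. On that support put $u_y=\log(p_y/p'_y)$. By the Lagrange conditions, both
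$$-\log p_y-\lambda(u_y+1-e^{-u_y})\qquad\text{and}\qquad\log p'_y+\lambda(u_y-1+e^{u_y})$$
are constant in $y$. Their sum $-u_y+\lambda(e^{u_y}+e^{-u_y}-2)$ is strictly convex in $u_y$, so $u_y$ takes at most two values. The first condition shows that $u_y$ determines $p_y$, and hence $p'_y$.

If there is one value, then $p=p'$ and the maximum is $0\le M_k(\lambda)$. Otherwise both laws are uniform within two groups of sizes $n_1$ and $n_2$. Name the groups so that the first has masses $a>b$ under $p$ and $p'$. Then $J(p,p')=J_2(a,b)$ and
$$H(p)-H(p')=h(a)-h(b)+(a-b)\log(n_1/n_2)\le g(a)-g(b).\qquad\square$$

### A.1. Proof of Theorem 4.2

**Upper bound.** Equal label marginals give $I_{\mathcal S}-I_{\mathcal T}=H_{\mathcal T}(Y|\Phi)-H_{\mathcal S}(Y|\Phi)$. Let $\mu_z=\min\{P_{\mathcal S}(z),P_{\mathcal T}(z)\}$. Then $\sum_z\mu_z=1-\tau$ and $\sum_z\mu_zJ(p^z_{\mathcal T},p^z_{\mathcal S})\le s$. By Lemma A.1,
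$$I_{\mathcal S}-I_{\mathcal T}\le\tau\log k+\sum_z\mu_z\big(H(p^z_{\mathcal T})-H(p^z_{\mathcal S})\big)\le\tau\log k+\lambda s+(1-\tau)M_k(\lambda).$$
The other sign is symmetric.

**Square-root form.** For $a>b$, Cauchy–Schwarz gives
$$|g(a)-g(b)|\le\sqrt{v_k}\int_b^a\frac{du}{\sqrt{u(1-u)}}\le\sqrt{v_kJ_2(a,b)}.$$
Thus $M_k(\lambda)\le v_k/(4\lambda)$. Optimizing over $\lambda$ gives the stated inequality.

**Sharpness.** Take finitely many pairs $(a_i,b_i)$ with weights $w_i$ summing to one. Use three kinds of codes.

- Code $(i,y)$ has mass $(1-\tau)w_i/k$ under both laws. Its posterior gives $y$ probability $1-b_i$ in training and $1-a_i$ in testing, and is uniform on the other labels.
- For each $y$, one code has training mass $\tau/k$, test mass zero, and posterior concentrated on $y$.
- One code has training mass zero, test mass $\tau$, and uniform posterior.

Both label marginals are uniform, $\tau(\Phi)=\tau$, and
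$$\mathcal J=(1-\tau)\sum_iw_iJ_2(a_i,b_i),\qquad I_{\mathcal S}-I_{\mathcal T}=\tau\log k+(1-\tau)\sum_iw_i\big(g(a_i)-g(b_i)\big).$$
Taking $a_i=b_i$ settles the cases $s=0$ and $\tau=1$.

Otherwise let $F(x)$ be the supremum of $\sum_iw_i(g(a_i)-g(b_i))$ subject to $\sum_iw_iJ_2(a_i,b_i)\le x$. It is bounded, concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $x=s/(1-\tau)>0$. Then
$$g(a)-g(b)\le F(J_2(a,b))\le F(x)+\lambda(J_2(a,b)-x)$$
for all $a,b$. Hence $\lambda s+(1-\tau)M_k(\lambda)\le(1-\tau)F(x)$, and the construction approaches $\omega_k(s,\tau)$.

The case $s=0$ shows that $\log k$ is optimal. Letting a single pair $(a,b)$ tend to the maximizer defining $v_k$ shows that $v_k$ is optimal. □

## B. Generalization Error Bound

We use four known facts.

**(F1)** A class of sets of VC dimension $d$ contains, for every law and $\epsilon\in(0,1]$, an $\epsilon$-net in the symmetric-difference metric of size at most $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995). By Sauer's lemma, it cuts at most $(eN/d)^d$ subsets from $N\ge d\ge1$ points.

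**(F2)** Suppose a class cuts at most $\Pi$ subsets from any $2m$ points. With probability at least $1-\delta$, all its members satisfy $\hat P(E)\le2P(E)+4\log(4\Pi/\delta)/m$ (Boucheron et al., 2005, Theorem 5.1).

**(F3)** If $\mathbb E|f|^p\le p!\,a\,b^p$ for all integers $p\ge2$, then $|(\hat P-P)f|\le Cb(\sqrt{ax/m}+x/m)$ with probability at least $1-2e^{-x}$. This is Bernstein's inequality (Boucheron et al., 2013).

**(F4)** On $K$ symbols, $\mathrm{KL}(\hat P\|P)\le3\log(1+K/m)+2x/m$ with probability at least $1-e^{-x}$. For $K\le m$ this follows from $\mathbb E\,e^{m\,\mathrm{KL}/2}\le2^{K-1}$ (Agrawal, 2020, Theorem I.3). For $K>m$ it follows from the method of types, as there are at most $(e(1+K/m))^m$ types.

Let $i_\Phi(x,y)=\log\big(P(y|\Phi(x))/P(y)\big)$. Expanding the definition gives
$$\hat I-I=(\hat P-P)i_\Phi+\mathrm{KL}(\hat P_{\Phi,Y}\|P_{\Phi,Y})-\mathrm{KL}(\hat P_\Phi\|P_\Phi)-\mathrm{KL}(\hat P_Y\|P_Y).$$
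By data processing,
$$\big|\hat I(Y;\Phi)-I(Y;\Phi)-(\hat P-P)i_\Phi\big|\le\mathrm{KL}(\hat P_{\Phi,Y}\|P_{\Phi,Y}).\tag{2}$$

### B.1. From Pairs to Single Inputs

Let $\rho(\Phi,\Psi)=(P_X\otimes P_X)(R_\Phi\triangle R_\Psi)$. Write $K_\Phi(x)$ for the cell of $\Phi$ containing $x$, and put
$$A(\Phi,\Psi)=\big\{x:P(K_\Phi(x)\cap K_\Psi(x))>\tfrac12P(K_\Phi(x)\cup K_\Psi(x))\big\}.$$

**Lemma B.1.** *After renaming codes, $\Phi=\Psi$ on $A=A(\Phi,\Psi)$. Fix $\epsilon\in(0,1]$. Every pair with $\rho(\Phi,\Psi)\le\epsilon^2/r$ has $P(A^c)\le6\epsilon$. If $1\le d\le2m$, then with probability at least $1-\delta/3$ every such pair also has*
$$\hat P(A^c)\le C\Big(\epsilon+\frac dm\log\frac{4erm}{\epsilon d}+\frac tm\Big).$$

*Proof.* For $x\in A$, the intersection carries more than half the mass of each of the two cells. Each cell therefore determines the other, which gives the renaming.

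Let $M=\lceil r/\epsilon\rceil\le2r/\epsilon$. Let $E$ be the set of tuples $(x,x'_1,\dots,x'_M)$ such that some $(x,x'_l)$ lies in $R_\Phi\triangle R_\Psi$, or none lies in $R_\Psi$. For independent inputs,
$$\Pr(E)\le M\rho+\sum_{K\text{ cell of }\Psi}P(K)(1-P(K))^M\le2\epsilon+r/M\le3\epsilon.$$
Outside $E$, some $x'_l$ lies in $K_\Phi(x)\cup K_\Psi(x)$, and the first such point lies in the intersection. As in min-wise hashing (Broder, 1997), this has probability at most the ratio of the two masses. Hence $\Pr(E\mid x)\ge1/2$ for $x\notin A$, and $P(A^c)\le6\epsilon$.

Now attach $M$ fresh inputs to each sample point. By (F1), the sets $E$ cut at most $\Pi=(2emM/d)^{2d}$ subsets from $2m$ tuples. By (F2), except with probability $\delta/6$, all those with $\rho\le\epsilon^2/r$ have empirical frequency at most
$$\beta=6\epsilon+4\log(24\Pi/\delta)/m.$$
Suppose the original sample has $\hat P(A^c)>2\beta$ for some such pair. Conditionally on that sample, with probability at least $1/2$, at least half the points in $A^c$ receive tuples in $E$. The frequency of $E$ then exceeds $\beta$. Such samples therefore have probability at most $\delta/3$. □

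**Lemma B.2.** *Suppose $\Phi=\Psi$ outside a set of probability $\epsilon$ under some law. Under that law,*
$$|I(Y;\Phi)-I(Y;\Psi)|\le CL\epsilon^{3/4},$$
*and for all integers $p\ge2$,*
$$\mathbb E|i_\Phi|^p\le p!(CL)^p,\qquad\mathbb E|i_\Phi-i_\Psi|^p\le p!\,\epsilon^{1/4}(CL)^p.$$

*Proof.* Conditioning on the indicator of the set changes each mutual information by at most $h(\epsilon)$. The two conditional informations differ by at most $\epsilon L$. Since $h(\epsilon)\le C\epsilon^{3/4}$ and $L\ge\log2$, the first claim follows.

Next, $\mathbb E\,e^{-i_\Phi}\le1$ and $\mathbb E\,e^{i_\Phi}=\sum_{z,y}P(z|y)P(y|z)\le e^L$. Jensen's inequality gives $\mathbb E\,e^{|i_\Phi|/(1+L)}\le e$, which proves the second claim. By Minkowski's inequality, $f=i_\Phi-i_\Psi$ obeys the same moment bound with a larger $C$.

Let $a$ and $b$ be the laws of $(\Phi,Y)$ and $(\Psi,Y)$, so that $\|a-b\|_1\le2\epsilon$. On $\{\Phi=\Psi=z,\,Y=y\}$,
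$$f=\log(a_{zy}/b_{zy})-\log(a_z/b_z).$$
This event has probability at most $\min\{a_{zy},b_{zy}\}$, and $\{\Phi=\Psi=z\}$ has probability at most $\min\{a_z,b_z\}$. Since $\min\{u,v\}|\log(u/v)|\le|u-v|$, we get $\mathbb E[|f|;\Phi=\Psi]\le4\epsilon$. Cauchy–Schwarz on the complement gives $\mathbb E|f|\le CL\sqrt\epsilon$. Finally,
$$\mathbb E|f|^p\le\big(\mathbb E|f|\cdot\mathbb E|f|^{2p-1}\big)^{1/2}\le p!\,\epsilon^{1/4}(CL)^p,$$
because $(2p)!\le4^p(p!)^2$. □

### B.2. Proof of Theorem 4.3

By Theorem 4.2 it suffices to bound $\Gamma$. Put $\eta=(d\log r+t)/m$. Since $\Gamma\le L$, assume $\eta\le1$, so that $d\le2m$. Let $j_*$ be the least integer with $2^{-j_*}\le\eta^{2/3}$. For $0\le j\le j_*$, use (F1) to choose a $(4^{-j}/r)$-net $\mathcal N_j\subseteq\mathcal F$ for $\rho$. Then
$$x_j\triangleq\log|\mathcal N_j|+t+j+2\le C(j+1)m\eta.$$

**Reduction to the finest net.** If $d=0$, all extractors have the same cells and no reduction is needed. Otherwise apply Lemma B.1 with $\epsilon=2^{-j_*}\ge\eta^{2/3}/2$. Use $d/m\le2\eta$ and $u\log(1/u)\le Cu^{2/3}$. With probability at least $1-\delta/3$, each $\Phi$ agrees, after renaming, with some $\Psi\in\mathcal N_{j_*}$ outside a set of mass at most $C\eta^{2/3}$ under both $P$ and $\hat P$. By Lemma B.2, replacing $\Phi$ by $\Psi$ changes $I$ and $\hat I$ by at most $CL\sqrt\eta$.

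**The remainder in (2).** Apply (F4) with $x=x_{j_*}$ to each member of $\mathcal N_{j_*}$. The remainder is at most $3\log(1+rk/m)+C(j_*+1)\eta$.

**The linear term.** For $j\ge1$, give each member of $\mathcal N_j$ a nearest parent in $\mathcal N_{j-1}$. By Lemma B.1 the two agree, after renaming, outside a set of probability at most $12\cdot2^{-j}$. Renaming does not change $i_\Psi$. Write $i_\Psi$ as the density of its ancestor in $\mathcal N_0$ plus the increments along its chain. Level $j$ involves at most $|\mathcal N_j|$ functions. Lemma B.2 and (F3) with $x=x_j$ give
$$\max_{\Psi\in\mathcal N_{j_*}}|(\hat P-P)i_\Psi|\le CL\sum_{j=0}^{j_*}\Big(2^{-j/8}\sqrt{(j+1)\eta}+(j+1)\eta\Big).$$

The last two steps fail with total probability at most $3\sum_{j\ge0}e^{-t-j-2}<\delta/3$. Since $(j_*+1)^2\eta\le C\sqrt\eta$, we conclude that $\Gamma\le CL\sqrt\eta+3\log(1+rk/m)$. □

### B.3. Proof of the Upper Bound in Theorem 4.7

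Put $\nu=\sqrt{nk/m}$ and $\eta=(nk+t)/m$. With probability at least $1-\delta$, the following two bounds hold for all $B\subseteq\mathcal X\times\mathcal Y$.

First, Bernstein's inequality and a union bound over $2^{nk}$ sets give deviation at most $C(\sqrt{\eta P(B)}+\eta)$. This implies $P(B)\le2\hat P(B)+C\eta$, so
$$|\hat P(B)-P(B)|\le C\Big(\sqrt{\eta\min\{P(B),\hat P(B)\}}+\eta\Big).\tag{3}$$
Second, for $1\le\ell\le k$, at most $(ek/\ell)^{n\ell}\le e^{2n\sqrt{k\ell}}$ sets have at most $\ell$ labels per input. By Hoeffding's inequality and a union bound, also over $\ell$, these sets satisfy
$$|\hat P(B)-P(B)|\le C\Big(\min\{1,\nu(\ell/k)^{1/4}\}+\sqrt{t/m}\Big).\tag{4}$$

Let $(Q,Q')$ be $(P,\hat P)$ in either order. Put $w(x,y)=Q(y|\Phi(x))$, taking any law on codes of mass zero, and let $\alpha=\min\{\eta,1\}$. The function $\tilde w=\max\{w,\alpha/k\}$ sums over $y$ to at most $1+\alpha$. Gibbs' inequality gives $H_{Q'}(Y|\Phi)\le\alpha-\mathbb E_{Q'}\log\tilde w$, while $H_Q(Y|\Phi)\ge-\mathbb E_Q\log\tilde w$. Therefore
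$$H_{Q'}(Y|\Phi)-H_Q(Y|\Phi)\le\alpha+\int_{\alpha/k}^1(Q'-Q)(w<u)\,\frac{du}u.$$

The range $u<1/k$ is empty unless $\alpha=\eta$. On it $Q(w<u)\le ku$, so (3) bounds the deviation by $C\sqrt{\eta ku}$. Together with $\alpha$, this range contributes at most
$$C\min\{1,\sqrt\eta\}\le C\big(\log(1+\nu)+\sqrt{t/m}\big).$$
For $u\ge1/k$, the set $\{w\ge u\}$ has at most $1/u$ labels per input. By (4) and the substitution $x=\nu(ku)^{-1/4}$, this range contributes at most
$$C\int_0^\nu\min\{1,x\}\frac{dx}x+C\log k\sqrt{t/m}\le C\log(1+\nu)+C\log k\sqrt{t/m}.$$
Applying this to $\Phi$ and to a constant extractor bounds $\Gamma$. The upper bound on $G_m$ follows from $\Gamma\le\log k$ and $\log k/\sqrt m\le2\log(1+\sqrt{k/m})$. □

## C. Lower Bounds

Let $W$ be a sum of independent centered variables bounded by one, with total variance $\sigma^2$. Then $\mathbb EW^4\le3\sigma^4+\sigma^2$, and Hölder's inequality gives
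$$\mathbb E|W|\ge\tfrac12\min\{\sigma,\sigma^2\}.\tag{5}$$
Below, $\xi$ denotes a vector of independent uniform signs.

**Lemma C.1.** *Let $P$ be the image of a law $\mu$ on a set $\Omega$ of at most $4N$ points. Let $a_1,b_1,\dots,a_N,b_N\in\Omega$ be distinct, each of mass at least $1/(8N)$. Suppose that, for some $\beta\in(0,1]$,*
$$\mathbb E\sup_\Phi\sum_{j=1}^N\xi_j\big(i_\Phi(a_j)-i_\Phi(b_j)\big)\ge\beta N.$$
*Then $\mathbb E\,\Gamma\ge(\beta/48)\sqrt{N/m}$ whenever $m\ge(192/\beta)^2N$.*

*Proof.* Let $f_\Phi=i_\Phi-Pi_\Phi$. Centering does not change the differences. So one of $\mathbb E\sup_\Phi\sum_j\xi_jf_\Phi(a_j)$ and $\mathbb E\sup_\Phi\sum_j\xi_jf_\Phi(b_j)$ is at least $\beta N/2$.

Draw the sample on $\Omega$ and give each sample point an independent sign. Let $W_o$ be the sum of the signs at $o\in\Omega$. Since $f_\Phi$ is centered, the reverse symmetrization inequality gives
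$$\mathbb E\sup_\Phi|\hat Pf_\Phi|\ge\frac1{2m}\,\mathbb E\sup_\Phi\sum_oW_of_\Phi(o).$$
The vector $(W_o)$ has the law of $(\xi_o|W_o|)$ with $\xi$ independent of $W$. The map $(c_o)\mapsto\mathbb E\sup_\Phi\sum_o\xi_oc_of_\Phi(o)$ is convex and even in each coordinate, hence nondecreasing in each $|c_o|$. By (5), $\mathbb E|W_o|\ge\frac16\sqrt{m/N}$ at the $2N$ marked points. Jensen's inequality now yields
$$\mathbb E\sup_\Phi|\hat Pf_\Phi|\ge\frac\beta{24}\sqrt{N/m}.$$
For every $\Phi$, the remainder in (2) is at most $\mathrm{KL}(\hat\mu\|\mu)\le\chi^2(\hat\mu\|\mu)$. Its mean is at most $4N/m\le(\beta/48)\sqrt{N/m}$. □

### C.1. Proof of Theorem 4.4

It suffices to prove each of the two terms separately.

**The code number.** Assume $r<\infty$, since the infinite case follows by taking limits. Choose an extractor with $r$ codes and one input per code. Every joint law of code and label is then available. Call these two variables $U$ and $V$, with alphabet sizes $q=\min\{r,k\}$ and $q'=\max\{r,k\}$.

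Let $\kappa(n)$ be $\log q$ minus the expected empirical entropy of $n$ uniform draws from $q$ symbols. For $n\le q/2$ we have $\kappa(n)\ge\log(q/n)$. For $n>q/2$, (5) bounds the mean $\ell_1$ error below by $c\sqrt{q/n}$, so Pinsker's inequality gives $\kappa(n)\ge cq/n$. Thus $\kappa(n)\ge c\log(1+q/n)$ for all $n\ge1$.

Taking $U$ uniform and $V=U$ gives $G_m\ge\kappa(m)$. Taking $U$ and $V$ independent and uniform gives
$$G_m\ge\mathbb E\hat I=\mathbb E\,\kappa(n^*)-\kappa(m),$$
where $n^*$ counts the samples whose value of $V$ equals that of the first sample. Add the two bounds. Since $\mathbb En^*\le1+m/q'$, Jensen's inequality gives
$$2G_m\ge c\log\Big(1+\frac{qq'}{q'+m}\Big)\ge c\min\{L,\log(1+rk/m)\}.$$

**The collision dimension.** Shattering says nothing about the rest of the cells that contain the shattered pairs. We overcome this by planting a weak label signal along the cells, and then removing the planting at a small cost in information.

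Take $N\le d$ shattered pairs. Regard their endpoints as $2N$ distinct positions $a_1,b_1,\dots,a_N,b_N$, even if some inputs coincide. For $\theta\in\{\pm1\}^{2N}$, let $P_\theta$ choose a uniform position $p$, output its input, and output $Y=1$ with probability $(2+\theta_p)/4$ and $Y=0$ otherwise. The $4N$ position–label pairs each have mass at least $1/(8N)$.

Let $\bar\theta_\Phi(p)$ be the average of $\theta$ over positions with the same code as $p$. Under $P_\theta$,
$$\Delta_j(\Phi,\theta)\triangleq i_\Phi(a_j,1)-i_\Phi(b_j,1)=\log\frac{2+\bar\theta_\Phi(a_j)}{2+\bar\theta_\Phi(b_j)}.$$
This is zero if $\Phi$ merges pair $j$, and always $3|\Delta_j|\ge|\bar\theta_\Phi(a_j)-\bar\theta_\Phi(b_j)|$. Put $\gamma=1/128$ and
$$F(\theta,\xi)=\sup_\Phi\sum_j\xi_j\min\{3|\Delta_j(\Phi,\theta)|,\gamma\},\qquad\bar F(\theta)=\mathbb E_\xi F(\theta,\xi).$$

Couple $\theta$ to $\xi$ as follows. Choose $\Phi_\xi$ that separates pair $j$ exactly when $\xi_j=1$. Give each of its cells an independent uniform sign. Then draw the $\theta_p$ independently, each with mean $\gamma$ times the sign of its cell.

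If $\xi_j=1$, the two cells of pair $j$ have opposite signs with probability $1/2$. In that case their averages are independent. The negative cell has average at most $0$ with probability at least $1/2$. The positive cell has average at least $\gamma$ with probability at least $1/4$. This is immediate for a cell with one position, and otherwise follows from $\Pr(\mathrm{Bin}(n,p)\ge np)>1/4$ for $p>1/n$ (Greenberg & Mohri, 2014). Evaluating the supremum at $\Phi_\xi$ therefore gives
$$\mathbb EF(\theta,\xi)\ge N\gamma/32.$$

A sign of mean $\pm\gamma$ has relative entropy at most $\gamma^2$ from a uniform sign, so $I(\xi;\theta)\le2N\gamma^2$. For fixed $\theta$, changing one $\xi_j$ changes $F$ by at most $2\gamma$. The bounded differences inequality gives
$$\log\mathbb E_\xi\,e^{2(F(\theta,\xi)-\bar F(\theta))}\le2N\gamma^2.$$
We compare the coupling with the product of its marginals by the Donsker–Varadhan inequality, following Russo & Zou (2016) and Xu & Raginsky (2017). This gives $\mathbb EF(\theta,\xi)-\mathbb E\bar F(\theta)\le2N\gamma^2$. Hence some $\theta$ has
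$$\bar F(\theta)\ge N\gamma/32-2N\gamma^2=2^{-13}N.$$

The map $u\mapsto\min\{3|u|,\gamma\}$ is $3$-Lipschitz. By the contraction principle, $P_\theta$ satisfies Lemma C.1 with $\beta=2^{-13}/3$. Put $C_1=(192/\beta)^2$. For $m\ge C_1$ and $d\ge1$, choosing $N=\min\{d,\lfloor m/C_1\rfloor\}$ gives $G_m\ge c\min\{1,\sqrt{d/m}\}$. For $m<C_1$, the code-number bound already gives $G_m\ge c$. □

### C.2. Proof of Theorem 4.6

**Parts 1 and 2.** The upper bound follows from Theorem 4.3. A single extractor with $r$ codes gives the lower bound $c\min\{L,\log(1+rk/m)\}$, by Theorem 4.4. It remains to obtain $cL\min\{1,\sqrt{d\log r/m}\}$. For $r<256$, apply Theorem 4.4 to all binary maps on $d+1$ points, whose collision dimension is $d$.

For $r\ge256$, let $s=2\lfloor\frac18\log_2r\rfloor$, and identify the field $\mathbb F$ of order $2^s$ with $\{0,1\}^s$. Let $X=(j,l,u)$ be uniform on $[d]\times[s]\times\mathbb F^3$. Let $Y$ consist of the first $\min\{s,\lfloor\log_2k\rfloor\}$ bits of $u_1$. It is uniform on $q$ values, with $\log q\ge L/8$.

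For $\zeta\in\mathbb F$, put $v(l,\zeta)=(0,1,\zeta)$ if bit $l$ of $\zeta$ is one, and $v(l,\zeta)=(1,0,\zeta)$ otherwise. For $\lambda\in\mathbb F^d$ define
$$\Phi_\lambda(j,l,u)=\big(\lambda_j,\ l,\ u+\mathbb F\,v(l,\lambda_j)\big).$$
Each extractor has at most $s2^{3s}\le r$ codes.

Two inputs collide exactly when $l=l'$, $\lambda_j=\lambda_{j'}$ and $u-u'\in\mathbb F\,v(l,\lambda_j)$. If $u\ne u'$, at most one value of $\lambda_j$ meets the last condition. So the parameters that merge a given pair form an affine subspace of $\mathbb F^d$ or the empty set. For shattered pairs, the successive intersections of these subspaces are nonempty and strictly decreasing, starting from $\mathbb F^d$. The collision dimension is therefore at most $d$.

Let $\mu$ and $\hat\mu$ be the true and empirical laws of $(j,l)$. Let $S$ be the set of $(j,l)$ for which bit $l$ of $\lambda_j$ is zero. Every subset of $[d]\times[s]$ arises in this way. The code determines whether $(j,l)\in S$. Given the code, the label is uniform if $(j,l)\in S$ and constant otherwise. Hence
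$$I=(1-\mu(S))\log q,\qquad\hat I\ge\hat H(Y)-\hat\mu(S)\log q.$$
The choice $S=\emptyset$ shows that $\log q-\hat H(Y)\le\Gamma$. Maximizing over $S$ then gives
$$2\Gamma\ge\mathrm{TV}(\hat\mu,\mu)\log q.$$
By (5), $\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\ge\frac18\min\{1,\sqrt{ds/m}\}$, which proves Part 1.

Since $s$ is even, some $S$ has $\mu(S)=1/2$. A sum of $m$ uniform signs exceeds $c\min\{m,x\sqrt m\}$ with probability at least $ce^{-Cx^2}$ (Montgomery-Smith, 1990). Taking $x^2=c\log(1/\delta)$ proves Part 2.

**Part 3.** On $[d+1]\times[r]$, take all binary functions of the first coordinate, together with the projection to the second. The code number is $r$. There are $2^d+1$ partitions and $d$ shattered pairs, so the collision dimension is $d$. Apply Theorem 4.3 separately to the binary functions and to the projection. Since $L^2\le d$, this gives
$$G_m\le C\big(\sqrt{d/m}+\min\{L,\log(1+rk/m)\}\big).\qquad\square$$

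### C.3. Proof of the Lower Bound in Theorem 4.7

Here $n\ge k$, so Theorem 4.4 covers $m\le Cnk$. For larger $m$, put $k'=\lfloor k/2\rfloor$ and use the labels $(l,\pm1)$ for $l\in[k']$.

For each $z\in\{\pm1\}^{k'}$, reserve an input of mass $2^{-k'-1}$ whose label is $(l,z_l)$ with $l$ uniform. The other $n'=n-2^{k'}\ge n/2$ inputs are *free*. Each has mass $1/(2n')$ and a uniform label. Put $N=n'k'\ge nk/6$. The law has at most $3N$ atoms, and each of the $2N$ free atoms has mass $1/(4N)$.

Given signs $\xi_x\in\{\pm1\}^{k'}$ for the free inputs, let $\Phi$ send the reserved input $z$ to the code $z$, and each free input $x$ to the code $\xi_x$. Let $\pi_z$ be the fraction of free inputs with code $z$. The label marginal is uniform, so
$$\xi_{x,l}\big[i_\Phi(x,(l,1))-i_\Phi(x,(l,-1))\big]=\log\big(1+2^{1-k'}/\pi_{\xi_x}\big).$$
We have $\mathbb E\,\pi_{\xi_x}\le1/n'+2^{-k'}\le2^{1-k'}$. By Jensen's inequality, each of these $N$ terms has mean at least $\log2$. Lemma C.1 with $\beta=\log2$ gives $G_m\ge c\sqrt{nk/m}$ for $m\ge Cnk$. □
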